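# A Short Proof of the Grassmannian Landscape Theorem for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn and Suarez asserted that the fully observed matrix factorization cost is geodesically convex on a region of the Grassmannian and has an escaping direction at every other point. The region they name is known to be wrong in general. We prove the assertion for every ground truth matrix, with the correct region, which equals theirs when the nonzero singular values coincide. The proof rests on one elementary midpoint inequality: the smallest eigenvalue of the Hessian is geodesically concave where it is nonnegative.

## 1 Introduction

A common way to recover a rank-$r$ matrix $M$ from its entries is to fit a product of two thin factors. When every entry is observed, one factor can be eliminated. What remains is the cost

$$f(X)=\tfrac12\|(I-XX^\top)M\|_F^2,\qquad X^\top X=I_r,$$

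which depends only on the column space of $X$ and so lives on a Grassmannian.

The main result of Ahn and Suarez (2021), cited below as [AS], is a dichotomy. There is a geodesically convex region on which $f$ is geodesically convex, and at every point outside it some second derivative of $f$ is negative. In particular, the critical points outside the region are strict saddles.

One qualification is unavoidable. [AS] take the region to be the ball where all principal angles to the column space of $M$ are at most $\pi/4$. **With that region the statement is false in general**, as Alimisis and Vandereycken (2024) showed. A smaller radius restores convexity but loses the escaping directions. In general no radius gives both (Example 1).

We prove both halves for every $M$ by taking the region to be the set where the Hessian is positive semidefinite. The escaping directions then come for free, and the real question is whether this set is geodesically convex. We settle it by testing one inequality on two vectors at the midpoint of a geodesic (Lemma 1). The region always lies in the $\pi/4$ ball. It equals that ball when the nonzero singular values of $M$ coincide, so the same lemma also proves that the balls are convex.

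The main result is Theorem 5. Section 4.3, which its proof does not need, accounts for the remaining statements of [AS].

### 1.1 Related work

The argument of [AS] has two independent parts: a Hessian estimate in principal coordinates, and a proof that the balls are convex (their Lemma 2). The second part also needs repair. It expresses the largest principal angle through the minimum of $|\langle x,u\rangle|$ over unit vectors of the two subspaces, and this minimum is zero whenever $r\ge2$.

The closest later work is Alimisis and Vandereycken (2024, Appendix A). Besides giving a counterexample, they prove convexity on a neighborhood whose radius depends on the eigengap. The inner ball in Theorem 5 is a result of this kind, and we claim no novelty for it. Convexity of the balls themselves can be deduced from Larotonda (2026, Lemma 2.3). That proof combines a continuation argument with a theorem of Larotonda and Miglioli (2026) on eigenvalues along geodesics of the unitary group.

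Our proof replaces the two parts by one. It does not differentiate eigenvalues or use a continuation argument, and it yields the whole region rather than a ball inside it. To our knowledge, Lemma 1 and the convexity of the whole region are new.

The ingredients are classical. The derivative formulas are in Edelman et al. (1998), and the description of geodesics by reflections is in Porta and Recht (1987). Inequality (2.2) is the accretivity property used in work on the $\tan2\Theta$ theorem of Davis and Kahan (1970); see Motovilov and Selin (2004). The outer bound $\pi/4$ is familiar from that theorem. Adding inequalities of this type is in the spirit of Cohen and Lewkowicz (1997). The principal alignment and the gradient calculation follow [AS] and Pitaval et al. (2015). The absence of spurious local minima goes back to Baldi and Hornik (1989).

### 1.2 Setting and notations

**Setting.** The matrix $M\in\mathbb R^{m\times n}$ has rank $r$, with $1\le r<m$. (For $r=m$ the Grassmannian is a point.) Its compact singular value decomposition is $U\Sigma V^\top$, and its extreme nonzero singular values are $\sigma_{\min}$ and $\sigma_{\max}$. Put

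$$A=MM^\top,\qquad \kappa=\sigma_{\max}/\sigma_{\min}.$$

**Other notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The expressions $x\in X$ and $y\perp X$ refer to the column space of $X$.

## 2 Background on Grassmannian manifolds

Section 2.1 lists the standard facts we use; see Wong (1967), Edelman et al. (1998) or Bendokat et al. (2020). Everything after it is proved here.

### 2.1 Geodesics, reflections and principal angles

**Points and tangent vectors.** A point of $\mathrm{Gr}(m,r)$ is an $r$-dimensional subspace of $\mathbb R^m$, represented by an orthonormal basis $X\in\mathbb R^{m\times r}$. The tangent vectors at $X$ are the matrices $\Delta\in\mathbb R^{m\times r}$ with $X^\top\Delta=0$, under the Frobenius inner product.

**Geodesics.** The geodesic from $X$ with velocity $\Delta$ is

$$G(t)=e^{tW}X,\qquad W=\Delta X^\top-X\Delta^\top .$$

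We call the skew-symmetric matrix $W$ its *generator*. The first two derivatives of $f(G(t))$ at $t=0$ are $\langle\operatorname{grad}f(X),\Delta\rangle$ and $\operatorname{hess}f(X)[\Delta,\Delta]$.

**Reflections.** Let $R_X=2XX^\top-I$ be the reflection in $X$. Direct multiplication gives $WR_X=-R_XW$. Hence

$$R_{G(t)}=e^{tW}R_Xe^{-tW}=e^{2tW}R_X, \tag{2.1}$$

and $W$ anticommutes with every $R_{G(t)}$.

**Principal angles.** The principal angles between $X$ and $Y$ are the arccosines of the singular values of $X^\top Y$. If $X^\top Y$ is invertible, the shortest geodesic $G:[0,1]\to\mathrm{Gr}(m,r)$ from $X$ to $Y$ is unique. In that case $\|W\|_2$ is the largest principal angle, so $\|W\|_2<\pi/2$. We write $d(X,Y)$ for the Riemannian distance.

**Convexity.** A set is *geodesically convex* if any two of its points are joined by a shortest geodesic lying in the set. The function $f$ is *$\mu$-strongly geodesically convex* on the set if $(f\circ G)''\ge\mu\|G'\|_F^2$ along every geodesic $G$ in it. The case $\mu=0$ is geodesic convexity.

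### 2.2 The gap of a subspace

**Definition 1 (gap).** For $X\in\mathrm{Gr}(m,r)$, let

$$a(X)=\min_{x\in X,\ \|x\|=1}x^\top Ax,\qquad b(X)=\max_{y\perp X,\ \|y\|=1}y^\top Ay .$$

The *gap* of $X$ is $\gamma(X)=a(X)-b(X)$.

The gap is continuous, since $a(X)=\lambda_{\min}(X^\top AX)$ and $b(X)=\|(I-XX^\top)M\|_2^2$. Note that $\gamma(U)=\sigma_{\min}^2>0$.

**Lemma 1 (concavity of the gap).** *Suppose $\gamma(X)$ and $\gamma(Y)$ are nonnegative and not both zero. Then the shortest geodesic $G$ from $X$ to $Y$ is unique, and*

$$\gamma(G(t))\ge(1-t)\gamma(X)+t\gamma(Y)\qquad\text{for all }t\in[0,1].$$

*Proof.* If $X^\top Y$ were singular, each of the two subspaces would contain a unit vector orthogonal to the other. This would give $a(X)\le b(Y)$ and $a(Y)\le b(X)$, hence $\gamma(X)+\gamma(Y)\le0$. So $G$ is unique and its generator satisfies $\|W\|_2<\pi/2$. From here on we use only this bound and $\gamma(X),\gamma(Y)\ge0$.

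Let $b(X)\le\tau\le a(X)$. Splitting any vector as $v=p+q$ with $p\in X$ and $q\perp X$, we get

$$\langle R_Xv,(A-\tau I)v\rangle=p^\top(A-\tau I)p-q^\top(A-\tau I)q\ge0. \tag{2.2}$$

The same holds with $Y$ in place of $X$.

Let $Z=G(1/2)$. By (2.1), $R_X=e^{-W}R_Z$ and $R_Y=e^{W}R_Z$. The matrices $e^{W}$ and $e^{-W}$ have the same symmetric part,

$$C=\tfrac12(e^W+e^{-W})=\cos\sqrt{W^\top W}.$$

It is positive definite because $\|W\|_2<\pi/2$. Being even in $W$, it commutes with $R_Z$, so it preserves $Z$ and $Z^\perp$.

Take a unit vector $z\in Z$ attaining $a(Z)$. Then $R_Xz=e^{-W}z$ and $R_Yz=e^Wz$. Apply (2.2) to $v=z$, once for $X$ with $\tau=a(X)$ and once for $Y$ with $\tau=a(Y)$, and add:

$$2\langle Cz,Az\rangle\ge\big(a(X)+a(Y)\big)\langle Cz,z\rangle .$$

Since $z$ minimizes the Rayleigh quotient on $Z$, the vector $Az-a(Z)z$ is orthogonal to $Z$, and in particular to $Cz$. The left side therefore equals $2a(Z)\langle Cz,z\rangle$, and so

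$$2a(Z)\ge a(X)+a(Y).$$

Now take a unit vector $w\perp Z$ attaining $b(Z)$, and use $\tau=b(X)$ and $\tau=b(Y)$. Since $R_Zw=-w$, the signs reverse:

$$2b(Z)\langle Cw,w\rangle=2\langle Cw,Aw\rangle\le\big(b(X)+b(Y)\big)\langle Cw,w\rangle .$$

Together these give $\gamma(Z)\ge\frac12(\gamma(X)+\gamma(Y))\ge0$.

Each half of $G$ has generator $W/2$ and endpoints of nonnegative gap, so the argument repeats. This proves the inequality at all dyadic $t$, and continuity gives the rest. ∎

## 3 Matrix factorization over a Grassmann manifold

For orthonormal $X$, the error $\frac12\|XB^\top-M\|_F^2$ is smallest at $B=M^\top X$, where it equals

$$f(X)=\tfrac12\operatorname{Tr}A-\tfrac12\operatorname{Tr}(X^\top AX). \tag{3.1}$$

To relate the cost and the gap to principal angles, we use the bases chosen in [AS].

**Principal alignment.** Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$ hold the principal angles between $X$ and $U$. By the singular value decomposition of $X^\top U$, we may choose the basis $X$ and a basis $U_p=UQ$, with $Q$ orthogonal, so that $X^\top U_p=\cos\Theta$. Put $D=(I-XX^\top)U_p$ and $\Xi=Q^\top\Sigma^2Q$. Then

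$$A=U_p\Xi U_p^\top,\qquad D^\top D=\sin^2\Theta,\qquad \sigma_{\min}^2I\preceq\Xi\preceq\sigma_{\max}^2I. \tag{3.2}$$

The matrix $D$ is written $\Delta_p\sin\Theta$ in [AS].

**Proposition 2 (gap and largest angle).** *Let $\theta$ be the largest principal angle between $X$ and $U$. For some $\xi\in[\sigma_{\min}^2,\sigma_{\max}^2]$,*

$$\sigma_{\min}^2\cos^2\theta-\sigma_{\max}^2\sin^2\theta\ \le\ \gamma(X)\ \le\ \xi\cos2\theta .$$

*Proof.* Unit vectors $x\in X$ and $y\perp X$ satisfy $\|U_p^\top x\|\ge\cos\theta$ and $\|U_p^\top y\|=\|D^\top y\|\le\sin\theta$. With (3.2) this gives the lower bound.

If $\theta=0$, then $\gamma(X)=\gamma(U)=\sigma_{\min}^2$. Otherwise let $\theta=\theta_i$, and take the unit vectors $x=Xe_i$ and $y=De_i/\sin\theta$. Then $U_p^\top x=\cos\theta\,e_i$ and $U_p^\top y=\sin\theta\,e_i$, so $\gamma(X)\le x^\top Ax-y^\top Ay=\Xi_{ii}\cos2\theta$. ∎

## 4 Geometry of the fully observed case

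A geodesic satisfies $G'(0)=\Delta$ and $G''(0)=W^2X=-X\Delta^\top\Delta$. Differentiating (3.1) along it gives

$$\operatorname{grad}f(X)=-(I-XX^\top)AX, \tag{4.1}$$

$$\operatorname{hess}f(X)[\Delta,\Delta]=\operatorname{Tr}(\Delta X^\top AX\Delta^\top)-\operatorname{Tr}(\Delta^\top A\Delta). \tag{4.2}$$

### 4.1 Geometry based on gradient

**Proposition 3 (gradient and critical points).** *In the principal alignment, $\operatorname{grad}f(X)=-D\,\Xi\cos\Theta$, and*

$$\|\operatorname{grad}f(X)\|_F^2=\|\sin\Theta\,\Xi\cos\Theta\|_F^2\ge\tfrac14\sigma_{\min}^4\|\sin2\Theta\|_F^2 .$$

*In particular, every principal angle at a critical point is $0$ or $\pi/2$.*

*Proof.* Substitute (3.2) into (4.1). For the inequality, keep only the diagonal entries of $\sin\Theta\,\Xi\cos\Theta$. ∎

### 4.2 Geometry based on Hessian

**Proposition 4 (smallest eigenvalue).** *The smallest eigenvalue of $\operatorname{hess}f(X)$ is $\gamma(X)$.*

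*Proof.* The first trace in (4.2) is at least $a(X)\|\Delta\|_F^2$. The second is at most $b(X)\|\Delta\|_F^2$, because the columns of $\Delta$ are orthogonal to $X$. Both bounds are attained at $\Delta=yx^\top X$, where the unit vectors $x$ and $y$ attain $a(X)$ and $b(X)$. ∎

Let $\mathcal C_\mu=\{X:\gamma(X)\ge\mu\}$. Let $\mathcal N(\phi)$ be the ball of subspaces whose principal angles to $U$ are all at most $\phi$.

**Theorem 5 (landscape).** *The following hold for every $M$ of rank $r$.*

1. *For each $\mu\ge0$, the set $\mathcal C_\mu$ is geodesically convex, and $f$ is $\mu$-strongly geodesically convex on it. If $\mu>0$, the shortest geodesic between any two of its points is unique.*
2. *At every point outside $\mathcal C_0$, the second derivative of $f$ is negative in some direction.*
3. *We have $\mathcal N(\arctan(1/\kappa))\subseteq\mathcal C_0\subseteq\mathcal N(\pi/4)$. In particular, $\mathcal C_0=\mathcal N(\pi/4)$ when $\kappa=1$.*
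4. *Every critical point other than the minimizer $U$ is a strict saddle: its Hessian has an eigenvalue at most $-\sigma_{\min}^2$.*

*Proof.* Proposition 4 gives part 2 and the assertion about $f$ in part 1. Proposition 2 gives part 3. By Proposition 3, a critical point other than $U$ has largest angle $\pi/2$, so Propositions 2 and 4 give part 4.

It remains to join $X,Y\in\mathcal C_\mu$ inside $\mathcal C_\mu$. Lemma 1 does this unless $\mu=\gamma(X)=\gamma(Y)=0$. In that case, Lemma 1 applied to $Y$ and $U$ gives points $Y_k\to Y$ of positive gap. By Lemma 1 again, the shortest geodesics from $X$ to $Y_k$ lie in $\mathcal C_0$. Their generators are bounded, so a subsequence converges. The limiting geodesic joins $X$ to $Y$, has length $\lim d(X,Y_k)=d(X,Y)$, and lies in the closed set $\mathcal C_0$. ∎

By Proposition 4, $\mathcal C_0$ is the only set with a positive semidefinite Hessian inside and an escaping direction everywhere outside. The statements about balls follow as a special case.

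**Corollary 6 (convexity on balls).** *For $0\le\phi\le\pi/4$, the ball $\mathcal N(\phi)$ is geodesically convex, with unique shortest geodesics if $\phi<\pi/4$. If also $\tan\phi\le1/\kappa$, then $f$ is $\mu$-strongly geodesically convex on $\mathcal N(\phi)$, where*

$$\mu=\sigma_{\min}^2\cos^2\phi-\sigma_{\max}^2\sin^2\phi .$$

*Proof.* For the matrix $UV^\top$ in place of $M$, Proposition 2 shows that the gap is exactly $\cos2\theta$. Thus $\mathcal N(\phi)$ is the set $\mathcal C_{\cos2\phi}$ of that matrix, and Theorem 5 applies. For $M$ itself, Proposition 2 gives $\mathcal N(\phi)\subseteq\mathcal C_\mu$. ∎

### 4.3 Sharpness and the remaining statements

The first example shows that the change of region is forced.

**Example 1 (no ball gives the dichotomy).** Let $\kappa>1$ and $m\ge r+2$. Let $u_1,u_r$ be the columns of $U$ belonging to $\sigma_{\max},\sigma_{\min}$, and let $w_1,w_2\perp U$ be orthonormal. Fix $\phi\in[0,\pi/2]$.

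First replace $u_r$ by $x=\cos\phi\,u_r+\sin\phi\,w_2$. The resulting subspace has largest angle $\phi$, with $a=\sigma_{\min}^2\cos^2\phi$ and $b=\sigma_{\min}^2\sin^2\phi$. It lies in $\mathcal C_0$ for all $\phi\le\pi/4$.

Now also replace $u_1$ by $\cos\phi\,u_1+\sin\phi\,w_1$. The largest angle is still $\phi$. Testing with $x$ and $y=-\sin\phi\,u_1+\cos\phi\,w_1$ shows that the lower bound of Proposition 2 is attained:

$$\gamma=\sigma_{\min}^2\cos^2\phi-\sigma_{\max}^2\sin^2\phi .$$

So both radii in Theorem 5 and the constant in Corollary 6 are sharp, and $\mathcal C_0$ is not one of the balls. For $\Sigma=\operatorname{diag}(2,1)$ and $\phi=\pi/6$ we get $\gamma=-1/4$, which contradicts Corollaries 4(1) and 5 of [AS].

**Example 2 (the angles do not determine criticality).** Let $M=\operatorname{diag}(2,1,0)$ and $X=[(e_1+e_2)/\sqrt2,\ e_3]$. The principal angles are $0$ and $\pi/2$, yet (4.1) gives $\|\operatorname{grad}f(X)\|_F=3/2$. Thus the upper bound on the gradient in [AS, Theorem 1] and the "if" direction of [AS, Corollary 2] fail in general. When $\kappa=1$, both follow from Proposition 3, because $\Xi$ is then a multiple of the identity.

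**The Hessian in principal coordinates.** Substituting (3.2) into (4.2) gives [AS, Theorem 3]:

$$\operatorname{hess}f(X)[\Delta,\Delta]=\operatorname{Tr}(\cos\Theta\,\Delta^\top\Delta\cos\Theta\,\Xi)-\operatorname{Tr}(D^\top\Delta\Delta^\top D\,\Xi).$$

At a critical point every angle is $0$ or $\pi/2$. Then $D=U_p\sin\Theta$, and the direction $\Delta=D$ gives the value $-\operatorname{Tr}(\sin^2\Theta\,\Xi)$. This is the escaping direction of [AS, Corollary 6].

**The first-order inequality.** Let $\mu>0$ and $X,Y\in\mathcal C_\mu$. Integrating along the shortest geodesic $G$ gives the usual inequality

$$f(Y)\ge f(X)+\langle\operatorname{grad}f(X),G'(0)\rangle+\tfrac\mu2d(X,Y)^2 .$$

Corollary 5 of [AS] has $(I-XX^\top)Y$ in place of $G'(0)$. That matrix depends on the basis of $Y$, and their form of the inequality holds for aligned bases.

**Proposition 7 (projected form).** *Let $\mu>0$ and $X,Y\in\mathcal C_\mu$. Choose bases with $X^\top Y=\cos\Psi$, where $\Psi=\operatorname{diag}(\psi_i)$ holds the principal angles. Then*

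$$f(Y)\ge f(X)+\langle\operatorname{grad}f(X),(I-XX^\top)Y\rangle+\tfrac\mu2d(X,Y)^2 .$$

*Proof.* The proof of Lemma 1 shows that all $\psi_i<\pi/2$. Columns with $\psi_i=0$ agree in $X$ and $Y$ and contribute nothing. The other columns satisfy $y_i=\cos\psi_i\,x_i+\sin\psi_i\,v_i$, with orthonormal $v_i\perp X$.

Put $g_i(s)=\cos s\,x_i+\sin s\,v_i$ and $q_i=-\frac12g_i^\top Ag_i$. Then $q_i''=g_i^\top Ag_i-(g_i')^\top Ag_i'$. Since $g_i'(0)\perp X$ and $g_i'(\psi_i)\perp Y$, both $q_i''(0)$ and $q_i''(\psi_i)$ are at least $\mu$.

Each $q_i$ is a linear combination of $1$, $\cos2s$ and $\sin2s$. On each of these three functions one checks the identity

$$q(\psi)-q(0)-q'(0)\sin\psi=\frac{1-\cos\psi}{4\cos\psi}\Big[(1+2\cos\psi)\,q''(0)+q''(\psi)\Big].$$

Writing $h=\tan(\psi_i/2)$, we obtain

$$q_i(\psi_i)-q_i(0)-q_i'(0)\sin\psi_i\ \ge\ \frac\mu2\sin\psi_i\tan\psi_i=\frac\mu2\cdot\frac{4h^2}{1-h^4}\ \ge\ \frac\mu2\psi_i^2 .$$

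Sum over $i$, using (3.1), (4.1) and $d(X,Y)^2=\sum_i\psi_i^2$. ∎

For $\kappa=1$ and $\phi<\pi/4$, this applies on $\mathcal N(\phi)$ with $\mu=\sigma_{\min}^2\cos2\phi$. The constant in [AS] has $\sigma_{\min}$ unsquared, but the square is needed because $f$ is quadratic in $M$.

## 5 Discussion

**Other symmetric matrices.** Lemma 1 and Proposition 4 need only that $A$ is symmetric. Parts 1 and 2 of Theorem 5 therefore hold for $-\frac12\operatorname{Tr}(X^\top AX)$ whenever the eigenvalues of $A$, in decreasing order, satisfy $\lambda_r>\lambda_{r+1}$. The dominant eigenspace has gap $\lambda_r-\lambda_{r+1}$ and plays the role of $U$.

**Partial observations.** [AS] study the partially observed cost by simulation, and we prove nothing about it. That cost is not of the form (3.1). It would be interesting to know whether an approximate version of Lemma 1 survives random sampling.
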